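# Beating square-root staffing by choosing the slowest idle server in M/MAP/n queues

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the M/MAP/$n$ queue in which idle servers keep their phases and a controller, who sees the phases, assigns each arrival to an idle server. Every stationary work conserving policy leaves the same mean number $\Delta$ of servers idle. We ask how small $\Delta$ can be if customers are rarely to wait.

Normalize the mean service rate to one, let $\bar x(q)$ be the mean of its upper $q$-fraction, and let $\Delta_n^*$ solve $\Delta^2\bar x(\Delta/n)=n$. We consider finite MAPs and *resampling servers*, which redraw their speed from a discrete law of finite variance at a constant rate while busy. In both cases, if $\Delta\ll\Delta_n^*$, almost every customer waits under every policy. For resampling servers with unbounded speeds this threshold is sharp: under slowest-server-first the delay probability vanishes when $\Delta_n^*\ll\Delta\ll n$.

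For these servers $\Delta_n^*=o(\sqrt n)$, and it has order $n^{(a-1)/(2a-1)}$ for a power tail of index $a>2$. Random and fastest-first assignment fail whenever $\Delta=o(\sqrt n)$. For Weibull-type tails we also compute the limiting delay probability of slowest-server-first at the threshold.

**Keywords:** Markov decision process, MAP service, many-server queue, square-root staffing, slowest server first.

## 1 Introduction

The square-root rule is the basic dimensioning principle of multi-server systems. In the M/M/$n$ queue the probability of waiting vanishes only if the number of spare servers is much larger than $\sqrt n$ [9]. When the servers differ, routing matters too. For fixed speeds, Armony [2] showed that fastest-server-first is asymptotically optimal in the Halfin–Whitt regime. Random speeds that are constant in time are treated in [3, 6], and modulation by a common environment in [1]. None of these works goes below the square-root scale. Queues can be kept empty at critical load through null controllability [4], but that mechanism needs several customer classes and service stations.

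Another model arises when the servers are identical, each follows its own Markovian arrival process (MAP) while busy, and its phase is frozen while it is idle. Decisions are then needed only when nobody waits. This is the example behind the compression method of Mészáros and Telek [12], which makes the optimal policy of a given instance computable (see also [11]). Numerical experiments in [5] indicated that the slower server can be the better choice.

Here we ask what these decisions are worth in a large system: *how many servers can they save?* They cannot create capacity, so one might expect them to affect only the constant in the square-root rule. For a fixed finite MAP we prove that they cannot improve its order. For resampling servers with unbounded speeds and finite variance they do improve it. We determine the best possible order for every such speed law and show that slowest-server-first (SSF) attains it. To our knowledge, this question has not been studied before.

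Three known ideas are used. We work with steady state drift identities, as in [7]. The queue length is corrected by the expected future excess of completions, as in [8]. The way SSF concentrates a reserve in a few servers was suggested by the way SRPT concentrates work in a few jobs [10].

Section 2 explains the effect on an example, and Section 3 sets up the model. Section 4 introduces the threshold and proves the lower bound. Section 5 contains the matching result for SSF, and Section 6 treats random and fastest-first assignment. Section 7 evaluates the results for particular speed distributions.

## 2 A motivating example

The reward in the example of [12] is the fraction of idle servers. Its mean is the same for all policies (Lemma 2). What a policy can change is how often there is *no* idle server.

Let each server have two speeds. The fast speed is $n^{1/3}$ and has stationary probability $n^{-2/3}$. The slow speed is slightly below one, so that the mean is one, and the second moment is then at most two. A busy server redraws its speed at rate one.

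SSF leaves the fast servers idle whenever it can. Heuristically, $\Delta$ idle servers of speed $x$ hold a reserve of order $\Delta x$ services, which they can release at rate $\Delta x$. A queue with spare capacity $\Delta$ has to absorb fluctuations of order $n/\Delta$. This suggests that waiting becomes rare once $\Delta^2x\gg n$.

Theorem 2 confirms the guess. In the example, the delay probability under SSF tends to zero if $n^{1/3}\ll\Delta\ll n^{2/3}$. Under random assignment it tends to one if $\Delta\ll n^{1/2}$ (Theorem 3). The MAP of this example depends on $n$. Corollary 1 gives savings of the same kind with a fixed server.

## 3 Theoretical background

### 3.1 The M/MAP/n decision process

Customers arrive in a Poisson stream of rate $\lambda$ to $n$ servers with a common infinite buffer. While busy, each server independently follows a MAP $(\boldsymbol S_0,\boldsymbol S_1)$. Its phase generator $\boldsymbol S_0+\boldsymbol S_1$ is irreducible, with stationary vector $\pi$. An idle server keeps its phase.

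The *speed* of phase $i$ is $r_i=(\boldsymbol S_1\mathbf 1)_i$. Let $\xi$ equal $r_i$ with probability $\pi_i$, and choose the time unit so that $E\xi=1$. Throughout,
$$\Delta=n-\lambda\in(0,n/2].$$

Service is non-preemptive and work conserving. A *policy* is a stationary, possibly randomized, rule that selects an idle server for an arriving customer. SSF selects one of minimal speed. We consider arbitrary finite MAPs and the following class.

**Definition 3.1.** *A resampling server has distinct positive speeds, finitely many in each bounded interval, with $m_2=E\xi^2<\infty$. While busy, it completes services at its current speed, and at rate $\theta>0$ it redraws its phase from $\pi$. Thus $\boldsymbol S_1=\operatorname{diag}(r_i)$ and $\boldsymbol S_0+\boldsymbol S_1=\theta(\mathbf 1\pi-\boldsymbol I)$.*

Every two-phase Markov modulated Poisson process with distinct positive rates is of this form. Constants denoted by $C$ depend only on $\theta$ and on an upper bound for $m_2$.

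Let $I$ be the number of idle servers, $Q$ the number of waiting customers, and $X=I-Q$. Since arrivals are Poisson, the steady state delay probability is
$$P_d=\Pr(X\le0).$$

For a finite MAP a stationary distribution exists, because the decision independent part is a QBD with negative drift. Our results apply to any stationary distribution. Infinitely many phases require an argument.

**Lemma 1.** *With resampling servers, every policy has a unique stationary distribution.*

*Proof.* Let $o$ be the state in which $Q=0$ and all servers are busy at the lowest speed. It can be reached from every state. It therefore suffices to start in $o$ and find a finite set with positive long-run average probability.

In busy time $b$ a server completes $b+o(b)$ services almost surely. Departures are bounded by arrivals plus $n$, so $\int_0^tI\ge\Delta t-o(t)$. Hence the average probability of $\{Q=0\}$ has lower limit at least $\Delta/n$.

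For $y<y'$, both above the lowest speed, call a state *separated* if some speed exceeds $y'$ and none lies in $(y,y']$. Starting from such a state, consider the following event in the next unit of time:

- no server of speed at most $y$ completes or resamples;
- at least $n$ customers arrive in the first half;
- the resampling clock of a given server of speed above $y'$ rings in the second half.

Its probability is at least some $\delta(y)>0$ that does not depend on $y'$. On this event, a server of speed above $y'$ completes or resamples. The mean number of such transitions up to time $t$ is at most $ntE[\xi+\theta;\xi>y']$. So the average probability of being separated has upper limit at most $nE[\xi+\theta;\xi>y']/\delta(y)$, which vanishes as $y'\to\infty$.

Choose $y_0<\dots<y_n$ successively so that this bound is at most $\Delta/(2n^2)$ for each consecutive pair. If some speed exceeds $y_n$, then one of the $n$ intervals $(y_{k-1},y_k]$ contains no speed. The finite set $\{Q=0,\text{ all speeds}\le y_n\}$ thus has lower average probability at least $\Delta/(2n)$. □

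### 3.2 Basic steady state relations

For transition rates $q(\cdot,\cdot)$ and a function $f$ of the state, write
$$\mathcal Gf(s)=\sum_{s'}q(s,s')(f(s')-f(s)),\qquad \Gamma f(s)=\sum_{s'}q(s,s')(f(s')-f(s))^2.$$

In steady state, the mean upward and downward variations of $f$ per unit time are equal. For bounded $f$ this follows from stationarity, and for general $f$ by truncation and monotone convergence. Hence $E\mathcal Gf=0$ whenever one of the two is finite. If $\psi'$ is Lipschitz, Taylor's formula gives
$$|\mathcal G\psi(f)-\psi'(f)\mathcal Gf|\le\tfrac12\|\psi''\|_\infty\Gamma f.\tag{1}$$

For a function $g\ge0$ of the speed, let $T[g]$, $J[g]$ and $R[g]=T[g]-J[g]$ be its sums over all, idle and busy servers, respectively. We omit the argument when $g(r)=r$.

**Lemma 2.** *Under every policy, $E R[g]=\lambda Eg(\xi)$ and $EI=\Delta$.*

*Proof.* Let $b_i$ be the mean number of busy servers in phase $i$. Balancing the total number of servers in each phase gives $b(\boldsymbol S_0+\boldsymbol S_1)=0$, so $b$ is a multiple of $\pi$. Balancing $X$ gives $\sum_ib_ir_i=\lambda$. Thus $b=\lambda\pi$. □

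In particular, the total jump rate has finite mean. By the Cauchy–Schwarz inequality, $E\Gamma f<\infty$ then implies $E\mathcal G\psi(f)=0$ for every Lipschitz $\psi$.

**Lemma 3.** *Suppose that $E\Gamma f<\infty$ and that $\mathcal Gf\le-kf+b$ on $\{f>0\}$, where $k>0$ is a constant and $b\ge0$ is a function of the state. Then, for $a>0$,*
$$E[f;f\ge a]\le\frac{Eb}{k}+\frac{E\Gamma f}{2ak},\qquad Ef^+\le\frac{Eb}{k}+\sqrt{\frac{E\Gamma f}{k}}.$$

*Proof.* Use (1) with $\psi'(t)=\min(t^+/a,1)$ to get $kE[f\psi'(f)]\le Eb+E\Gamma f/(2a)$. This gives the first bound. For the second, use $t^+\le t\psi'(t)+a/4$ and optimize over $a$. □

For resampling servers, $X$ and $T[g]$ never jump together, and
$$\begin{aligned}\mathcal GX&=R-\lambda,&E\Gamma X&=2\lambda,\\ \mathcal GT[g]&=\theta\big((n-I)Eg(\xi)-R[g]\big),&E\Gamma T[g]&\le2\theta\lambda Eg(\xi)^2.\end{aligned}\tag{2}$$
The total reserve $V=X+(T-\lambda)/\theta$ therefore satisfies, under every policy,
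$$\mathcal GV=\Delta-I,\qquad E\Gamma V\le C\lambda.\tag{3}$$

## 4 Parameters of the staffing problem

Let $F$ be the distribution function of $\xi$. For $0<q<1$ define
$$\bar x(q)=\frac1q\int_{1-q}^1F^{-1}(t)\,dt=\min_{x\ge0}\Big(x+\frac{E(\xi-x)^+}{q}\Big).\tag{4}$$
The second equality is the standard variational formula for the conditional value-at-risk [13]. Put
$$\bar x=\bar x(\Delta/n),\qquad z=\frac{\Delta^2\bar x}{n}.$$
Informally, $\Delta\bar x$ is the total speed of the $\Delta$ fastest among $n$ typical servers.

Let $\Delta_n^*$ be the value of $\Delta$ for which $z=1$. Since $z/\Delta$ is nondecreasing in $\Delta$, we have $z\le\Delta/\Delta_n^*$ below this value and $z\ge\Delta/\Delta_n^*$ above it.

**Theorem 1.** *For every finite MAP and every resampling server, every policy satisfies*
$$1-P_d\le6z^{1/4}.$$

**Remark.** *For a fixed finite MAP, $z\le\Delta^2\max_ir_i/n$. So no policy keeps $P_d$ away from one with $o(\sqrt n)$ spare servers.*

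*Proof.* Let $x$ attain the minimum in (4) for $q=\Delta/n$, and put $\tau=1/\bar x$. Start in steady state. Construct the system from the arrival process and from independent MAP trajectories, one for each server, indexed by busy time.

Mark a completion out of phase $i$ as *ordinary* with probability $\min(1,x/r_i)$. Let $O_j(b)$ count the ordinary completions of server $j$ up to busy time $b$, and let $B_j\le\tau$ be its actual busy time in $[0,\tau]$. Then
$$X(\tau)=N-A-D_1+D_2,\qquad N=X(0)+\sum_jO_j(\tau).$$
Here $A$ counts the arrivals, $D_1=\sum_j(O_j(\tau)-O_j(B_j))$, and $D_2$ counts the actual completions that are not ordinary. The variable $A$ is Poisson with mean $\lambda\tau$ and is independent of $N$.

Each $B_j$ is a stopping time for trajectory $j$, once its filtration is enlarged by all the other primitive randomness. The intensity of $O_j$ is at most $x$. Optional stopping and Lemma 2 give
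$$ED_1\le x\Delta\tau,\qquad ED_2=\lambda\tau E(\xi-x)^+.$$
By (4), the variable $D=I(\tau)+D_1+D_2$ has mean at most $\Delta+\Delta\bar x\tau=2\Delta$.

On $\{X(\tau)>0\}$ we have $D\ge1$ and $|N-A|\le D$. Every atom of $A$ has mass at most $(\lambda\tau)^{-1/2}$. For $M>1$, an interval of length $2M$ contains at most $3M$ integers. Splitting according to whether $D\ge M$, we obtain for every $M>0$
$$\Pr(X>0)\le\frac{2\Delta}{M}+3M\sqrt{\bar x/\lambda}.$$
The minimum over $M$ is $2\sqrt6\,(\Delta^2\bar x/\lambda)^{1/4}$, which is at most $6z^{1/4}$ because $\lambda\ge n/2$. □

## 5 Staffing under slowest-server-first

From now on, the servers are resampling servers. The following theorem is the main result.

**Theorem 2.** *Under SSF,*
$$P_d\le\frac{C}{\sqrt{\min(z,\bar x)}}.$$

**Remark.** *The bound is uniform in $n$, $\Delta$ and the speed law, given $\theta$ and a bound on $m_2$. If $\Delta\le\sqrt n$, then $\min(z,\bar x)=z$. In that range, Theorems 1 and 2 show that the single parameter $z$ decides whether waiting can be made rare.*

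### 5.1 The number of slow idle servers

Let $H_x$ be the number of idle servers of speed at most $x$. Parked slow servers resume work later and can then produce a surplus of slow idle servers. The next lemma shows that this feedback is harmless. It is the only place where the form of SSF is used.

**Lemma 4.** *Suppose that $x\ge\max(\theta,2m_2)$ and $s:=nE[\xi;\xi>x]-\Delta\ge8\sqrt{\lambda x}$. Then, under SSF, $EH_x\le C\lambda/s$.*

*Proof.* Write $H=H_x$, $g(r)=r1_{\{r\le x\}}$ and $\mu_x=Eg(\xi)$. Then $\mu_x\ge1-m_2/x\ge1/2$ and $s=\lambda-n\mu_x$. For $U=T[g]-n\mu_x$ we have
$$R[g]-\lambda=U-s-J[g],\qquad\mathcal GU=\theta(J[g]-U-\mu_xI),\qquad0\le J[g]\le xH.$$
The count $H$ increases at rate $R[g]$ when $Q=0$ and decreases at rate $\lambda$ when $H>0$. If $Q>0$, then $H=0$.

Put
$$M=\sqrt{\lambda/x},\qquad d(k)=\min(k/M,1),\qquad\varphi(h)=\sum_{0\le k<h}d(k).$$
With $d=d(H)$, and because $d(0)=0$,
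$$\mathcal G\varphi(H)\le d\,(R[g]-\lambda)+\lambda/M.$$
Therefore the bounded function $Y=U/\theta+\varphi(H)$ satisfies
$$\begin{aligned}\mathcal GY&\le-\mu_xI+(1-d)(J[g]-U)-ds+\lambda/M\\&\le-H/2-\big((1-d)U+ds\big)+s/4.\end{aligned}$$
In the second line we used $(1-d)J[g]\le xM$ and $xM+\lambda/M=2\sqrt{\lambda x}\le s/4$.

Let $y_0=s/(2\theta)+M$. If $Y>y_0$, then either $d=1$, or $\varphi(H)<M$ and hence $U>s/2$. In both cases $\mathcal GY\le-H/2$. Applying (1) to $((Y-y_0)^+)^2/2$ gives
$$E[H(Y-y_0)^+]\le E\Gamma Y\le C\lambda.\tag{5}$$

Next, $\mathcal GH^2\le2H(R[g]-\lambda)+R[g]+\lambda$, so $E[H(s-U)]\le\lambda$. Since $\theta M\le\sqrt{\lambda x}\le s/8$, we also have
$$U\le\theta Y\le5s/8+\theta(Y-y_0)^+.$$
Together with (5), this yields $(3s/8)EH\le C\lambda$. □

### 5.2 The reserve and the delay probability

For a level $x$, define
$$u=T[r\wedge x]-\lambda,\quad J_x=J[r\wedge x],\quad D=R[(r-x)^+],\quad e=nE(\xi-x)^+.$$
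Then $ED\le e$, and (2) becomes
$$\mathcal GX=R-\lambda=u-J_x+D,\qquad\mathcal Gu=\theta\big(\Delta-e-(1-e/n)I-u+J_x\big).\tag{6}$$
In particular, $\mathcal G(-u)\le\theta u+\theta(e+I)$. Lemma 3 gives
$$Eu^-\le e+\Delta+C\sqrt\lambda.\tag{7}$$

*Proof of Theorem 2.* Let $w=\min(z,\bar x)$. By enlarging $C$, we may assume $w\ge\max(32^2,2\theta,4m_2)$. Put $\varepsilon=32/\sqrt w\le1$, and let $x>0$ be the unique solution of $e=\varepsilon\Delta x$.

By (4), $\bar x\le(1+\varepsilon)x\le2x$. Hence
$$x\ge w/2,\qquad\Delta^2x/\lambda\ge w/2.\tag{8}$$
It follows that $\varepsilon x\ge2$ and
$$s\ge e-\Delta\ge\varepsilon\Delta x/2\ge8\sqrt{\lambda x}.$$
So Lemma 4 applies.

*Step 1: the idle servers are backed by the reserve.* Let $K=xX-u$. Since $J_x\ge x(I-H_x)$, we have $u-J_x\le-K+xH_x$. By (6),
$$\mathcal GK\le-(x+\theta)K+(x+\theta)xH_x+xD+\theta(e+I).$$
Also $E\Gamma K\le C\lambda x^2$. Lemma 3 gives
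$$EK^+\le xEH_x+2e+\Delta+C\sqrt{\lambda x}.$$
The variable $L=(xI-u)^+$ is at most $K^++u^-$. From (7), (8) and Lemma 4,
$$\frac{EL}{\Delta x}\le C\Big(\frac{\lambda}{s\Delta}+\varepsilon+\frac1x+\sqrt{\frac{\lambda}{\Delta^2x}}\Big)\le\frac C{\sqrt w}.\tag{9}$$

*Step 2: the reserve is rarely small.* If $I>0$, then $\theta V\ge u\ge xI-L$. Thus $I\le(\theta V^++L)/x$ in every state.

Put $v=\Delta x/(4\theta)$. Let $\psi'$ equal one on $(-\infty,v]$, vanish on $[2v,\infty)$, and be linear in between. On $\{V\le2v\}$ we have $\Delta-I\ge\Delta/2-L/x$. Hence (1) and (3) give
$$\frac\Delta2\Pr(V\le v)\le\frac{EL}{x}+\frac{C\lambda}{v}.$$
By (8) and (9), $\Pr(V\le v)\le C/\sqrt w$.

*Step 3: a large reserve prevents waiting.* On $\{X\le0,\ V>v\}$ all servers are busy, so
$$R-\lambda=\theta(V-X)>\Delta x/4.$$
On the other hand, $ER=\lambda$, and (6) gives $\lambda-R\le xI-u\le L$. Therefore
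$$E(R-\lambda)^+=E(\lambda-R)^+\le EL.$$
Markov's inequality and (9) give $\Pr(X\le0,V>v)\le C/\sqrt w$. Adding the bound of Step 2 completes the proof. □

**Corollary 1.** *Fix a resampling server with unbounded speeds, and let $n\to\infty$ with $\Delta=o(n)$.*

1. *If $\Delta/\Delta_n^*\to0$, then $P_d\to1$ under every sequence of policies.*
2. *If $\Delta/\Delta_n^*\to\infty$, then $P_d\to0$ under SSF.*
3. *The threshold satisfies $\Delta_n^*\ge(n/m_2)^{1/3}$ and $\Delta_n^*=o(\sqrt n)$.*

*Proof.* Unbounded speeds imply $\bar x(q)\to\infty$ as $q\to0$. Parts 1 and 2 thus follow from Theorems 1 and 2. Since $\bar x\ge1$, we have $\Delta_n^*\le\sqrt n$, and so $\Delta_n^*=(n/\bar x(\Delta_n^*/n))^{1/2}=o(\sqrt n)$. The lower bound in part 3 follows from the Cauchy–Schwarz inequality $\bar x(q)\le\sqrt{m_2/q}$. □

Together with the remark after Theorem 1, this gives a dichotomy. For a fixed resampling server, the delay probability can be made to vanish with $o(\sqrt n)$ spare servers *if and only if* the speeds are unbounded.

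## 6 Random and fastest-first assignment

The saving is due to the decisions. Occasional high speeds do not produce it on their own.

**Theorem 3.** *Consider resampling servers. Suppose that, in every state with $I>0$, the expected speed of the selected server is at least the average speed $J/I$ of the idle servers. Then*
$$1-P_d\le C\,(\Delta/\sqrt n)^{1/2}.$$

**Remark.** *The assumption covers uniformly random assignment and fastest-server-first.*

*Proof.* Put $\nu=\sqrt n$. We may assume $\Delta\le\nu$. The mean upward variation of $J$ per unit time is at most $ER[r^2]=\lambda m_2$. Its mean downward variation is at least $\lambda E[J/I;I>0]$. Thus $E[J/I;I>0]\le m_2$.

Consider the test function $f=\nu\arctan(X/\nu)\tanh(V/\nu)$. Its second partial derivatives are $O(1/\nu)$, so the Taylor remainder in $\mathcal Gf$ has mean absolute value at most $C\nu$. The first order terms involve
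$$\mathcal GX=\theta V-\theta X-J,\qquad\mathcal GV=\Delta-I,\qquad\partial_Xf=\frac{\tanh(V/\nu)}{1+X^2/\nu^2}.$$
We have $|X\partial_Xf|\le\nu/2$ and $|\partial_Vf|\le2$. On $\{I>0\}$ we also have $|J\partial_Xf|\le(J/I)\nu/2$, and $J=0$ elsewhere. Hence $E\mathcal Gf=0$ implies
$$E\,\frac{V\tanh(V/\nu)}{1+X^2/\nu^2}\le C\nu.$$
For $A\ge\nu$ it follows that $\Pr(0<X\le\nu,\ |V|>A)\le C\nu/A$.

Now let $\psi'(t)=\max(-2A,\min(t,2A))$. Since $\psi$ is convex, every jump makes a nonnegative contribution to $\mathcal G\psi(V)-\psi'(V)\mathcal GV$. Arrivals contribute $\lambda/2$ on $\{|V|\le A\}$. As $E|\Delta-I|\le2\Delta$, we get $\Pr(|V|\le A)\le8A\Delta/\lambda$.

Finally, $\Pr(X>\nu)\le\Delta/\nu$. Add the three bounds with $A=\nu\sqrt{\nu/\Delta}$. □

## 7 Calculation of the threshold and the delay probability for different speed distributions

### 7.1 Power tails

If $\Pr(\xi>t)\asymp t^{-a}$ with $a>2$, then $\bar x(q)\asymp q^{-1/a}$, and
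$$\Delta_n^*\asymp n^{(a-1)/(2a-1)}.$$
Every exponent in $(1/3,1/2)$ is therefore the exact staffing exponent of a fixed server. For $a=3$, for example, the threshold is $n^{2/5}$.

### 7.2 Two speeds

In the example of Section 2, write $\Delta=\omega n^{1/3}$ with $\omega\ge1$. Then $\bar x\ge n^{1/3}/\omega$ and $z\ge\omega$. Theorem 2 gives
$$P_d\le C\min(\omega,n^{1/3}/\omega)^{-1/2}$$
under SSF. The exponent $1/3$ cannot be improved when $m_2$ is bounded, by Theorem 1 and $\bar x(q)\le\sqrt{m_2/q}$.

### 7.3 Weibull-type tails

Suppose that
$$-\log\Pr(\xi>t)\sim ct^b\quad(t\to\infty),\qquad b,c>0.\tag{10}$$
This includes geometrically distributed speeds. Put $x_n=(\log n/(2c))^{1/b}$. For $q=n^{-1/2+o(1)}$ we have $\bar x(q)\sim x_n$, so $\Delta_n^*\sim\sqrt{n/x_n}$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let
$$\alpha(\zeta)=\big(1+\zeta\,\Phi(\zeta)/\phi(\zeta)\big)^{-1},\qquad\zeta\ge0.$$
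In the M/M/$n$ queue with $\Delta\sim\beta\sqrt n$, the delay probability tends to $\alpha(\beta)$ [9]. Here this function is replaced by a mixture.

**Theorem 4.** *Fix a resampling server satisfying (10), and let $\Delta/\Delta_n^*\to\beta\in(0,\infty)$. Put $\kappa^2=\theta+\operatorname{Var}\xi$ and*
$$p(\zeta)=\exp\Big(\frac{\beta\zeta-(\zeta^+)^2/2}{\kappa^2}\Big).$$
*Then, under SSF,*
$$P_d\longrightarrow\frac{\int_{-\infty}^\infty\alpha(\zeta^+)p(\zeta)\,d\zeta}{\int_{-\infty}^\infty p(\zeta)\,d\zeta}.$$

**Remark.** *The Halfin–Whitt distribution appears on two time scales. The scaled reserve moves slowly and has density proportional to $p$. Given a positive reserve $\zeta$, the idle count moves quickly and behaves as in an M/M/$n$ queue with staffing parameter $\zeta$.*

*Proof.* Write $x=x_n$. The symbol $o_1$ denotes a random variable whose $L^1$ norm tends to zero.

*Step 1: scaled drifts.* For fixed $\delta\in(0,1)$, (10) gives
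$$\Pr(\xi>(1\pm\delta)x)=n^{-(1\pm\delta)^b/2+o(1)}.$$
We can therefore let $\delta\to0$ so slowly that $x_\pm=(1\pm\delta)x$ satisfy
$$nE[\xi;\xi>x_-]\gg\sqrt{nx},\qquad nE(\xi-x_+)^+\ll\sqrt{n/x}.$$
By Lemma 4, $EH_{x_-}=o(\sqrt{n/x})$. Take $u$, $D$ and $e$ at level $x_+$, and note that $|J_{x_+}-xI|\le\delta xI+xH_{x_-}$. Define
$$y=X\sqrt{x/n},\qquad\hat u=u/\sqrt{nx},\qquad Z=\hat u+\theta y/x.$$
Equations (6) give
$$\mathcal Gy=x(\hat u-y^++o_1),\quad\mathcal G\hat u=\theta(y^+-\hat u+o_1),\quad\mathcal GZ=\frac\theta x(\beta-y^++o_1).\tag{11}$$
For the last formula, the terms $u-J_{x_+}$ are cancelled exactly before estimating.

We have $Ey^+\to\beta$, and $\hat u^-=o_1$ by (7). Since $E\mathcal G\hat u=0$, the variable $\hat u$ is bounded in $L^1$. Hence $R/n=1+o_1$ by (6).

Let $h(r)=E(\xi\wedge x_+-r\wedge x_+)^2$, so that $\Gamma u=\theta R[h]$ and $0\le h\le x_+^2$. Applying Lemma 3 to $\pm(T[h]-nEh(\xi))$ gives
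$$E|R[h]-nEh(\xi)|=O\big(x^2(\Delta+\sqrt n)\big)=o(n).$$
As $Eh(\xi)\to2\operatorname{Var}\xi$, we obtain
$$\Gamma y=x(2+o_1),\quad\Gamma\hat u=\frac{2\theta\operatorname{Var}\xi+o_1}{x},\quad\Gamma Z=\frac{2\theta\kappa^2+o_1}{x}.\tag{12}$$
The jumps of all three variables tend to zero uniformly. Third order Taylor terms are therefore negligible for the smooth test functions below.

*Step 2: two tail estimates.* Take a smooth $f$ with $f'=1$ on $(-\infty,-2A]$, $f'=0$ on $[-A,\infty)$, $0\le f'\le1$ and $|f''|\le2/A$. From $E\mathcal Gf(y)=0$ we get
$$\limsup_nE[|\hat u|;y\le-2A]\le2/A.\tag{13}$$
On $\{y\le-2A\}$ we have $|Z^+-\hat u|\le|\hat u|$. Elsewhere, $|Z^+-\hat u|\le\hat u^-+\theta(y^++2A)/x$. Letting $A\to\infty$ shows that $Z^+-\hat u=o_1$.

By (11), $\mathcal G(y-\hat u)\le-(x+\theta)(y-\hat u-|o_1|)$. Lemma 3 and (12) give
$$\limsup_nE[y-\hat u;\ y-\hat u\ge a]\le1/a.$$
On $\{y>0,Z\le A\}$ we have $y\le(y-\hat u)+A$. Thus $y^+1_{\{Z\le A\}}$ is asymptotically uniformly integrable for every $A>0$.

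*Step 3: the fast variable.* Both $y^+$ and $Z^+$ are tight. Pass to a subsequence along which $(y,Z)$ converges in law on $[-\infty,\infty)^2$, and denote the limit by $(y_\infty,Z_\infty)$.

Use the test function $f(y)k(\hat u)$, where $f'$ and $k$ are smooth and compactly supported. The two factors never jump together, and $E|\mathcal Gk(\hat u)|=O(1)$. Dividing the drift identity by $x$ and passing to the limit gives
$$E\Big[k(Z_\infty^+)\big((Z_\infty^+-y_\infty^+)f'(y_\infty)+f''(y_\infty)\big)\Big]=0.$$
Hence, for almost every value $\zeta$ of $Z_\infty^+$, the conditional law of $y_\infty$ restricted to $\mathbb R$ solves $\rho'(t)=(\zeta-t^+)\rho(t)$ in the sense of distributions. It is therefore a multiple of $\exp(\zeta t-(t^+)^2/2)\,dt$.

For $\zeta=0$ this function is not integrable, so $y_\infty=-\infty$. For $\zeta>0$ there is no mass at $-\infty$, by (13). Thus $y_\infty$ has no atom at zero, and integration gives
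$$\Pr(y_\infty\le0\mid Z_\infty)=\alpha(Z_\infty^+),\qquad E[y_\infty^+\mid Z_\infty]=Z_\infty^+.\tag{14}$$

*Step 4: the slow variable.* Let $g'$ be smooth, zero near $+\infty$, and constant near $-\infty$. Multiply $E\mathcal Gg(Z)=0$ by $x/\theta$. By (11), (12), uniform integrability and (14),
$$E\big[(\beta-Z_\infty^+)g'(Z_\infty)+\kappa^2g''(Z_\infty)\big]=0.$$
Compactly supported $g'$ show that the law of $Z_\infty$ on $\mathbb R$ is a multiple of $p(\zeta)\,d\zeta$.

Now take $g'=1$ near $-\infty$. The part of the law on $\mathbb R$ contributes zero, by integration by parts, so $\beta\Pr(Z_\infty=-\infty)=0$. The limit law is thus the same for all subsequences, and (14) proves the formula. □

## 8 Conclusions

In the M/MAP/$n$ queue with frozen phases, the choice of an idle server does not affect the utilization, but it can change the order of the spare capacity needed to avoid waiting. For resampling servers with unbounded speeds and finite variance, that order is determined by $\Delta^2\bar x(\Delta/n)=n$. It lies between the cube root and the square root of $n$. SSF attains it without knowing the arrival rate or the speed distribution, while random and fastest-first assignment do not.

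The lower bound holds for all finite MAPs, but the matching upper bound uses the resampling structure and finite variance. General phase generators, infinite variance, and the mean waiting time as objective remain open. We also do not know whether the limit in Theorem 4 is the smallest that a policy can achieve.
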